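# Counting the phases of Gibbs posteriors with polynomial losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Singular learning theory describes a Gibbs posterior in the limit of zero temperature. We describe it across all temperatures, when the loss and the prior density are piecewise polynomial on a bounded set. For a loss of degree $D$ and the uniform prior on a ball in $\mathbb R^d$, the logarithmic temperature axis splits into $D^{O(d)}$ phases and a remainder of length $D^{O(d)}/\varepsilon$. In each phase the scaled loss is within $\varepsilon$ of a shifted Gamma law with rational shape. The learning coefficient estimator, unless constant, takes each value at most $D^{O(d)}$ times. For $d\ge19$ and $D\ge10$, both counts are optimal up to the constant in the exponent. The bounds do not involve the coefficients, so they hold for polynomial empirical losses on every data set. The Gamma approximation extends to localization by a truncated Gaussian at any center, which need not be a minimum.

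## 1 Setup and main theorems

### 1.1 Framework

Fix integers $d,D\ge2$, $\ell,m\ge1$ and $q\ge0$. Let $W\subset\mathbb R^d$ be a disjoint union of $m$ bounded sets

$$W_i=\{g_{i1}>0,\dots,g_{i\ell}>0\},$$

where the $g_{ij}$ are polynomials of degree at most $D$. On $W$ take a loss $K$ and a nonzero prior $\mathrm d\mu=\varphi\,\mathrm dw$. We assume that on each $W_i$ the loss is a polynomial of degree at most $D$, and $\varphi$ is a nonnegative polynomial of degree at most $q$. We call $(W,K,\mu)$ a *polynomial model*, and put

$$N=\bigl(m(\ell D)^d+q\bigr)^C,\tag{1}$$

where $C$ is a sufficiently large absolute constant. For one polynomial on a ball with the uniform prior, $N=D^{Cd}$.

For an inverse temperature $A>0$ and a reference level $b\in\mathbb R$, put

$$\mathcal Z(A)=\int_W e^{-AK}\,\mathrm d\mu,\qquad \langle g\rangle_A=\frac1{\mathcal Z(A)}\int_W g\,e^{-AK}\,\mathrm d\mu,\qquad \widehat\lambda_b(A)=A\langle K-b\rangle_A.\tag{2}$$

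Suppose $K$ is the empirical loss of $n$ observations, $A=n\beta$, the prior is localized at a point $c$, and $b=K(c)$. Then $\widehat\lambda_b(A)$ is the local learning coefficient estimator of [13], with exact posterior expectations.

**Example 1.1.** Consider the squared loss for a network whose output is polynomial in its weights, such as a deep linear network or a network with polynomial activations. Every empirical loss is a polynomial whose degree is bounded in terms of the architecture. On a ball with the uniform prior, $N$ is therefore independent of the observations and of their number.

A ReLU network with $U$ hidden units and depth $H$ also gives a polynomial model on a ball, after removal of a null set. Here $D=2H$, $\ell=nU+1$, and $m\le(2nUH)^{O(dH)}$ by the usual count of activation patterns [2].

Let $\gamma_\lambda$ denote the Gamma law of shape $\lambda$ and rate $1$, with $\gamma_0=\delta_0$. Let $\mathcal H$ consist of the $C^1$ functions $h:\mathbb R\to\mathbb R$ satisfying $|h(y)|,|h'(y)|\le1+y^2$. It contains $y$ and $y^2$.

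### 1.2 Phases and the main theorems

For a fixed analytic loss, $\widehat\lambda_{\min K}(A)$ converges to the learning coefficient as $A\to\infty$ [21]. Dury [9] proves that, with suitably weighted auxiliary losses, the posterior law of the scaled empirical loss converges to a Gamma law. He deduces that the estimator of [13] is consistent at a true parameter.

Such limits are not uniform in the loss. A small perturbation can remove a singularity while hardly changing the posterior at a given temperature. Measurements are made at finite $A$, on an empirical loss, near a trained parameter. Their dependence on scale has been studied in particular models, often as a sequence of Bayesian phase transitions [5, 6, 22]. We ask what the posterior law is between transitions, how many transitions there can be, and how long they last.

**Theorem 1.2.** *For every polynomial model and every $0<\varepsilon<1$, there are at most $N$ disjoint open intervals $J_i\subseteq\mathbb R$, real numbers $b_i$, and rational numbers $\lambda_i\ge0$ with numerator and denominator at most $N$, such that*

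$$\Bigl|\mathbb R\setminus\bigcup_iJ_i\Bigr|\le\frac N\varepsilon\tag{3}$$

*and*

$$\Bigl|\bigl\langle h(A(K-b_i))\bigr\rangle_A-\int h\,\mathrm d\gamma_{\lambda_i}\Bigr|\le\varepsilon\qquad(\log A\in J_i,\ h\in\mathcal H).\tag{4}$$

*In particular, for every $b$,*

$$\bigl|\widehat\lambda_b(A)-\lambda_i-A(b_i-b)\bigr|\le\varepsilon\qquad(\log A\in J_i).\tag{5}$$

We call the $J_i$ *phases*. One phase is unbounded above, and there $\lambda_i$ is within $\varepsilon$ of the usual learning coefficient. The next theorem has no error term and no exceptional set.

**Theorem 1.3.** *For every polynomial model and all $b,r\in\mathbb R$, the equation $\widehat\lambda_b(A)=r$ either holds identically or has at most $N$ solutions $A>0$.*

Exponential growth in $d$ is unavoidable.

**Theorem 1.4.** *Let $s\ge2$ be even, $k\ge1$, $d\ge2k+17$ and $L>0$. There are a polynomial $K\ge0$ of degree at most $2s^2+2$, a ball in $\mathbb R^d$ containing a zero of $K$, and $s^k$ disjoint intervals of length $L$ with the following property. For the uniform prior on the ball, as $\log A$ runs through these intervals in order, $\widehat\lambda_0(A)$ is alternately within $1/100$ of $d/2-1/8$ and of $d/2-3/8$.*

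In this example $\widehat\lambda_0$ takes the value $d/2-1/4$ at least $s^k-1$ times. By (5), on each phase it is within $\varepsilon$ of a monotone function. For $\varepsilon\le1/10$ a phase thus meets at most two of the intervals, and taking $L>N/\varepsilon$ forces at least $s^k/2$ phases. So for the uniform prior on a ball, with $d\ge19$ and $D\ge10$, the worst-case numbers of phases and of level crossings are both $D^{\Theta(d)}$.

Auxiliary losses enter through the prior.

**Corollary 1.5.** *Let $K$ and $R\ge0$ be polynomials of degree at most $D$ on $\mathbb R^d$. Let $p\ge1$, and suppose $W=\{R<p\}$ is nonempty and bounded. Then the conclusions of Theorem 1.2 hold for the prior $e^{-R}\,\mathrm dw$ on $W$, with*

$$N=\bigl(D^d+p+\log(1/\varepsilon)\bigr)^{C'}$$

*for an absolute constant $C'$.*

Here $R$ may be a weighted sum of any number of auxiliary losses, and the weights do not affect $N$. The choice $R=\gamma\|w-c\|^2$ gives the localized posterior of [9, 13], conditioned on $R<p$. The statement is deterministic, so $c$ and $\gamma$ may be chosen from the data in any way. If $\log A$ is then drawn uniformly from an interval of length $L$, it lies in a phase with probability at least $1-N/(\varepsilon L)$.

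**Remark 1.6.** The following features of the results are necessary.

1. *The factor $1/\varepsilon$.* For $K=w_1^2w_2^2$ on $(0,1)^2$, the posterior variance of $AK$ is $\frac12-\frac1{\log A}+O((\log A)^{-2})$. The exceptional length is therefore at least of order $1/\varepsilon$.
2. *The degree.* Theorem 1.4 with $k=1$ excludes any bound in terms of $d$ alone. Our theorems do not cover the general analytic losses of [9].
3. *The cutoff $p$.* For $K=(w_1-a)^2$ and $R=\|w\|^2$ on all of $\mathbb R^d$, the variance of $AK$ is at least $2a^2A^2/(1+A)^3$. As $a\to\infty$, this exceeds any fixed bound on arbitrarily long intervals of $\log A$.
4. *The unspecified position of the transitions.* Rescaling $K$ translates the phases.

The proofs treat sublevel volumes as period integrals. The finiteness theory for subanalytic volumes [7] would give Theorem 1.3 with an unspecified constant in place of $N$. For zeros of Abelian integrals on plane curves, [4] gives a doubly exponential bound. For general periods, [3] gives effective bounds with no stated growth rate. A polynomial bound for Abelian integrals was recently obtained in [23], using the Hodge norm and the hyperbolic metric of the base.

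Proposition 3.4 is a bound of this last kind and uses the same two metrics. We prove it because we need hypersurfaces of every dimension, and we claim nothing new in the planar case. The rational phases and the bound on the length of the transitions require the further estimates of Sections 3.3 and 4.

## 2 Reduction to period integrals

No samples appear from now on, and $n\ge2$ denotes a measure of size. We write $P$ for a power of $n$ with an absolute exponent, which may increase from line to line.

### 2.1 Periods and volume functions

A *period system of size $n$* consists of a set $S\subset\mathbb C$ with $2\le|S|\le n$, a local system $\mathbb E$ of free abelian groups of rank at most $n$ on $U=\mathbb C\setminus S$, and a holomorphic section $\omega$ of the flat bundle $E=\mathbb E\otimes\mathcal O_U$. We require two conditions.

**(H)** The local system $\mathbb E\otimes\mathbb C$ has a finite increasing filtration whose graded pieces underlie polarized variations of Hodge structure.

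**(G)** In flat frames on sectors, the coordinates of $\omega$ are $O(|t-s|^{-n})$ as $t\to s\in S$, and $O(|t|^n)$ as $t\to\infty$. The implied constants are unrestricted.

A *period* is the pairing of $\omega$ with a flat local section of the complex dual of $\mathbb E$. Write $\nabla$ for the flat derivative in $t$. If $I$ is a period of size $n$, then $(t-b)I'-rI$ is a period of size $n+1$. Indeed, $(t-b)\nabla\omega-r\omega$ satisfies (G) by Cauchy's estimates.

A *volume function of size $n$* is a bounded, continuous, nondecreasing function $V\not\equiv0$ on $\mathbb R$ that vanishes near $-\infty$ and whose restrictions to the components of $\mathbb R\setminus S$ are periods of one system of size $n$.

### 2.2 An auxiliary barrier loss

A small auxiliary loss makes the level sets smooth, including at infinity. A similar deformation is used to compute volumes in [12].

**Proposition 2.1.** *For every polynomial model there are functions $K_\eta\ge K$, converging pointwise to $K$ as $\eta\downarrow0$, such that $V_\eta(t)=\mu(K_\eta\le t)$ is a volume function of size*

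$$n=m(d+1)(4\ell D)^d+d+q+2.\tag{6}$$

*Proof.* Volumes add over the sets $W_i$, and period systems admit direct sums. It suffices to treat $m=1$. Put $g=\prod_jg_{1j}$ and $M=4\ell D$, and define

$$K_\eta=K+\eta\,\frac{a+\sum_iw_i^M}{g},\qquad F_t=g\,(K_\eta-t),\qquad X_t=\{F_t=0\}\subset\mathbb C^d.$$

The polynomial $F_t$ has leading form $\eta\sum_iw_i^M$. Choose $a\in[1,2]$ so that $X_0$ is smooth; only finitely many values are excluded. The function $K_\eta$ tends to infinity at $\partial W$. Its sublevel sets are compact and its level sets are null, so $V_\eta$ is continuous.

The projective closure $\overline X_t$ meets the hyperplane at infinity transversally in a fixed Fermat hypersurface $Y$. The discriminant of $\overline X_t$ is a nonzero polynomial in $t$ of degree at most $(d+1)(M-1)^d$. Let $S$ consist of its roots and two further points. Over $U$ the pairs $(\overline X_t,Y)$ form a locally trivial family. Each $X_t$ is diffeomorphic to $\{\sum_iw_i^M=1\}$, so $\mathbb E_t=H^{d-1}(X_t,\mathbb Z)$ is free of rank $(M-1)^d$. With complex coefficients there is an exact sequence

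$$0\longrightarrow H^{d-1}_{\rm prim}(\overline X_t)\longrightarrow H^{d-1}(X_t)\longrightarrow H^{d-2}(Y).$$

The first term is a polarized variation of Hodge structure [20], and the last is constant. This proves (H).

Choose a polynomial $(d-1)$-form $\psi$, with coefficients of degree at most $q+1$, such that $\mathrm d\psi=\varphi\,\mathrm dw$. Its restrictions to the $X_t$ define a holomorphic section $\omega$. Every $t\in\mathbb R\setminus S$ is a regular value of $K_\eta$. On a component of $\mathbb R\setminus S$, the boundaries of $\{K_\eta\le t\}$ thus form a continuous family of cycles in $X_t$. By Stokes' theorem, $V_\eta$ is the corresponding period.

It remains to check (G). On the unit sphere of $\mathbb C^d$, for $r\ge1$,

$$r^{-M}F_t(rz)=\eta\sum_iz_i^M+O\bigl((1+|t|)/r\bigr)$$

in the $C^1$ norm. Zero is a regular value of $\sum_i z_i^M$ on that sphere. Hence $X_t$ is transverse to every sphere of radius at least $r(t)=C_F(1+|t|)$, and retracts onto its intersection with the ball of radius $r(t)$.

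Fix a sector and a flat integral homology class on it. By Hardt's triviality theorem [10], the sector has a finite partition over each piece of which the class is represented by a semialgebraic family of cycles in these balls. By the Cauchy–Crofton formula, the cycles have volume $O(r(t)^{d-1})$. The period is therefore $O((1+|t|)^{d+q})$. □

For the size (6), every quantity $P$ is bounded by (1) once $C$ is large enough.

## 3 Local geometry of periods

Fix a period system of size $n$. Put

$$\varrho(t)=\operatorname{dist}(t,S),\qquad \mathcal X=\{\operatorname{Re}s:s\in S\}.$$

### 3.1 Discs

Let $\kappa\,|\mathrm dt|$ be the complete hyperbolic metric of curvature $-1$ on $U$. Then $\Delta\log\kappa=\kappa^2$ and $\kappa\le2/\varrho$. Moreover, the oscillation of $\log\kappa$ on $B(t_0,\varrho(t_0)/2)$ is bounded by an absolute constant. To see this, write $\kappa=2|f'|/(1-|f|^2)$, where $f$ is a univalent inverse branch of the universal covering with $f(t_0)=0$, and apply Koebe's distortion theorem and Schwarz's lemma.

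Give the graded bundle $G=\operatorname{gr}E$ its Hodge metric, and let $\theta$ be its Higgs field. We use three standard facts [17].

- The flat connection differs from a metric connection by $\theta+\theta^*$.
- For the holomorphic structure of the flat bundle, the Chern curvature is $-2[\theta,\theta^*]$.
- We have $\|\theta(\partial_t)\|=O(n^{3/2}\kappa)$. This is Ahlfors' lemma on the universal cover, applied to the differential inequality in [17, §16].

Consequently, for nonzero local sections of $\Lambda^kG$ with $k\le n$,

$$\bigl|\mathrm d\log\|e\|\bigr|\le P\kappa\,|\mathrm dt|\qquad\text{if $e$ is flat},\tag{7}$$

$$\log\|\sigma\|+P\log\kappa\ \text{ is subharmonic}\qquad\text{if $\sigma$ is holomorphic}.\tag{8}$$

The use of Wronskians in the next proof goes back to [14, 11].

**Lemma 3.1.** *Let $t_0\in U$ and $\varrho=\varrho(t_0)$. On $B(t_0,\varrho/40)$ every nonzero period has the form $I=pe^f$, where $p$ is a polynomial of degree at most $P$ and $|f'|\le P/\varrho$.*

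*Proof.* Put $\omega_k=\omega\wedge\nabla\omega\wedge\dots\wedge\nabla^{k-1}\omega$, and let $r$ be the largest $k$ with $\omega_k\not\equiv0$. The periods on a disc form a space of dimension $r$. For $k\le r$, let $\sigma_k$ be the leading graded part of $\omega_k$ for the filtration induced on $\Lambda^kE$. It is a nonzero holomorphic section of $\Lambda^kG$ on all of $U$.

By (G), Cauchy's estimates, (7) and $\kappa\le2/\varrho$, the norm $\|\sigma_k\|$ is $O(|t-s|^{-P})$ at each $s\in S$ and $O(|t|^P)$ at infinity. By (8), for suitable $P_1,P_2\le P$ the function

$$v_k=\log\|\sigma_k\|+P_1\log\kappa+P_2\sum_{s\in S}\log|t-s|$$

is subharmonic on $U$ and bounded above near $S$. It extends subharmonically to $\mathbb C$, and $v_k\le P\log|t|+O(1)$ at infinity. The Riesz representation gives

$$v_k(t)=c_k+\int\log\frac{|t-a|}{\max(1,|a|)}\,\mathrm d\nu_k(a),\qquad \nu_k\ge0,\quad \nu_k(\mathbb C)\le P.$$

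Put $B=B(t_0,\varrho/2)$, and let $\Gamma_0$ be the circle $|t-t_0|=\varrho/100$. For $t\in B$ and any $a$,

$$\log|t-a|\le\log51+\log\max(\varrho/100,|a-t_0|).$$

The last term is the mean of $\log|\cdot-a|$ on $\Gamma_0$. Hence $\sup_Bv_k$ exceeds the mean of $v_k$ on $\Gamma_0$ by at most $P$.

The last two terms in the definition of $v_k$ oscillate by at most $P$ on $B$. By (7), the Hodge norm on $B$ is within a factor $e^P$ of the flat norm $|\cdot|$ that agrees with it at $t_0$. Thus the nonnegative function $\sum_{k\le r}\log(\sup_B|\sigma_k|/|\sigma_k|)$ has mean at most $P$ on $\Gamma_0$. There is therefore a point $t_1\in\Gamma_0$ such that

$$\sup_B|\sigma_k|\le e^P|\sigma_k(t_1)|\qquad(k\le r).\tag{9}$$

We next pass from $G$ to $E$. Choose a flat basis $e_i$ of $E$ adapted to the filtration, with degrees $j_i$, whose classes in $G$ are orthonormal at $t_0$. Write $\omega=\sum_i\omega^ie_i$, and consider the vector of periods $F=(\tau^{j_i}\omega^i)_i$. After division by a power of $\tau$, the vector $F_k=F\wedge F'\wedge\dots\wedge F^{(k-1)}$ converges uniformly on $B$ to $\sigma_k$ as $\tau\to\infty$. Fix $\tau$ so large that (9) holds for the $F_k$.

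Orthonormalize $F(t_1),\dots,F^{(r-1)}(t_1)$, and let $I_1,\dots,I_r$ be the coordinates of $F$ along the resulting vectors. They form a basis of periods. Their Wronskians $Q_k=\operatorname{Wr}(I_1,\dots,I_k)$ satisfy $|Q_k|\le|F_k|$, with equality at $t_1$. Hence $\sup_B|Q_k|\le e^P|Q_k(t_1)|$. Jensen's formula and Landau's lemma [19, §3.9] now give

$$\frac{Q_k'}{Q_k}=\sum_a\frac1{t-a}+O(P/\varrho)\qquad\text{on }B(t_1,\varrho/10),\tag{10}$$

where the sum has at most $P$ terms.

Choose a circle $\Gamma$ centered at $t_0$, with radius between $0.05\varrho$ and $0.06\varrho$, avoiding the zeros and poles of the nonzero functions below. Put $\mathcal V(y)=\int_\Gamma|\mathrm d\arg y|$. By (10), $\mathcal V(Q_k)\le P$. The functional $\mathcal V$ is subadditive on products and quotients. For nonconstant meromorphic $y$, the Voorhoeve–Rolle inequality [11] states that

$$\mathcal V(y)\le\mathcal V(y')+2\pi.$$

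Set $Q_0=1$ and $y_k=\operatorname{Wr}(I_1,\dots,I_{k-1},I)/Q_k$. Jacobi's identity for Wronskians gives

$$y_k'=y_{k+1}\frac{Q_{k+1}Q_{k-1}}{Q_k^2}\quad(k<r),\qquad y_r'=0.$$

Thus $\mathcal V(y_k)\le\mathcal V(y_{k+1})+P$ up to the first constant $y_k$, which is nonzero. Since $I=y_1Q_1$, summing gives $\mathcal V(I)\le P$.

The argument principle shows that $I=pe^f$ inside $\Gamma$ with $\deg p\le P$. The oscillation of $\operatorname{Im}f$ on $\Gamma$ is at most $\mathcal V(I)+\mathcal V(p)\le P$. Schwarz's integral formula gives the bound on $f'$. □

**Lemma 3.2.** *Let $V$ be a volume function of the system, and let $t_0\in\mathbb R\setminus S$. The continuation of $V$ along any path $\Gamma\subset U$ from $t_0$ to $t$ satisfies*

$$|V(t)|\le\exp\Bigl(P+P\int_\Gamma\frac{|\mathrm dz|}{\varrho(z)}\Bigr)V(t_0).\tag{11}$$

*Proof.* We have $0\le V\le V(t_0)$ to the left of $t_0$. Lemma 3.1 and Chebyshev's growth bound for polynomials give $|V|\le e^PV(t_0)$ on $B(t_0,\varrho(t_0)/40)$. Similarly, the supremum of a period on $B(z,\varrho(z)/40)$ is at most $e^P$ times its supremum on $B(z,\varrho(z)/100)$. Iterate along the path with steps of length $\varrho/100$. □

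### 3.2 Annuli

For $x\in\mathcal X$ and $L\ge1$, put

$$\Sigma_x(L)=\bigl\{u\in\mathbb R:\ \bigl|u-\log|s-x|\bigr|\le L\text{ for some }s\in S\setminus\{x\}\bigr\}.$$

If $u\notin\Sigma_x(1)$, then $\varrho\ge e^u/2$ on the circle $|t-x|=e^u$. The next lemma combines Borel's proof of the monodromy theorem with an argument of Dobrowolski [8].

**Lemma 3.3.** *There is $1\le L_0\le P$ such that, for $u\notin\Sigma_x(L_0)$, every eigenvalue of the monodromy around $|t-x|=e^u$ is a root of unity of order at most $2n^2$.*

*Proof.* The circle is the core of an annulus in $U$ of logarithmic width $2L_0$. Its hyperbolic length is at most $\pi^2/L_0$. The monodromy $T$ has the same eigenvalues on $E$ and on $G$. By (7), we can choose $L_0\le P$ so that each eigenvalue satisfies $\log|\alpha|\le1/(12n^2)$.

Take a prime $p$ with $6n<p<12n$. For $1\le k\le n$, the integers $\operatorname{tr}T^k$ and $\operatorname{tr}T^{kp}$ are congruent modulo $p$ and have absolute value at most $en$. They are therefore equal. By Newton's identities, $\alpha\mapsto\alpha^p$ permutes the eigenvalues, so these are roots of unity. A root of unity of order $k$ has degree at least $\sqrt{k/2}$ over $\mathbb Q$, which gives the bound on the order. □

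**Proposition 3.4.** *A period that is real and not identically zero on a component of $\mathbb R\setminus\mathcal X$ has at most $P$ zeros there.*

*Proof.* Divide a bounded component at its midpoint. We are reduced to a set $\{x\pm e^u:u<u_0\}$ on which $\varrho\ge e^u$. Put $y(u)=I(x\pm e^u)$. By Lemma 3.1, $y$ has at most $P$ zeros in $\Sigma_x(L_0)$. The rest of its domain consists of at most $n+1$ intervals. Let $[u_1,u_2]$ be a compact subinterval of one of them. Write $Z(y)$ for the number of distinct zeros of $y$ in $(u_1,u_2)$, with $Z(0)=0$.

We use Petrov's argument, as in [16]. Periods extend to the strip $u_1\le\operatorname{Re}u\le u_2$. The shift $Ty(u)=y(u+2\pi i)$ acts on them, with eigenvalues $\alpha_1,\dots,\alpha_r$ of modulus one, where $r\le n$. Put

$$y_0=y,\qquad y_j=\frac1{2i}\bigl(\overline\alpha_jT-\alpha_jT^{-1}\bigr)y_{j-1}.$$

The $j$th operator is divisible by $T-\alpha_j$, so $y_r=0$. By Schwarz reflection,

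$$y_j(u)=\operatorname{Im}\bigl(\overline\alpha_j\,y_{j-1}(u+2\pi i)\bigr)\qquad(u\in[u_1,u_2]).$$

If $y_{j-1}\not\equiv0$, apply the argument principle to it on the rectangle $|\operatorname{Im}u|\le2\pi$. Bypass boundary zeros by small inward arcs, whose contributions are negative. Each vertical side contributes at most $P$, by Lemma 3.1.

On the upper side, $\overline\alpha_jy_{j-1}$ stays in a half-plane between consecutive zeros of $y_j$, and it is real if $y_j\equiv0$. That side contributes at most $\pi(Z(y_j)+1)$, and by symmetry so does the lower side. Thus $Z(y_{j-1})\le Z(y_j)+P$. Summing over $j$ gives a bound independent of $u_1,u_2$. □

### 3.3 Volume exponents

**Proposition 3.5.** *There is $P_0\le P$ with the following property. Let $V$ be a volume function of the system, $x\in\mathcal X$, $y(u)=V(x+e^u)$ and $L\ge P_0$. One can remove from $\mathbb R$ at most $P$ closed intervals, each of length at most $PL$, so that on every remaining interval either $y\equiv0$, or $y>0$ and*

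$$\Bigl|\frac{y'}y-\nu\Bigr|\le\frac{2n}L.\tag{12}$$

*Here $\nu\in[0,P]$ depends only on the interval and is rational with denominator at most $2n^2$.*

*Proof.* Remove $\Sigma_x(L_0+L)$. Let $J$ be a remaining interval and $J^+$ its open $L$-neighborhood. On $J^+$ the function $y$ is analytic and nondecreasing, so it is identically zero or everywhere positive. Assume the latter.

By Lemma 3.3, the Jordan form of the monodromy and Laurent expansion,

$$y(u)=\sum_\nu\tau_\nu(u),\qquad \tau_\nu(u)=e^{\nu u}p_\nu(u)\qquad(\operatorname{Re}u\in J^+).$$

The exponents lie in classes $\alpha+\mathbb Z$, where $\alpha$ is rational with denominator at most $2n^2$. For $\nu\in\alpha+\mathbb Z$, the polynomial $p_\nu$ has degree less than $n_\alpha$, and $r=\sum_\alpha n_\alpha\le n$.

We first limit the cancellation in this sum. We claim that

$$\bigl|e^{\nu u}p_\nu^{(j)}(u)\bigr|/j!\le e^Py(u)\qquad(u\in J^+,\ \text{all }\nu,j).\tag{13}$$

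Fix $u$ and put $y_{\alpha j}(z)=\sum_{\nu\in\alpha+\mathbb Z}e^{\nu(u+z)}p_\nu^{(j)}(u)/j!$. For $z\in[0,2\pi i]$ and $0\le k<r$,

$$y(u+z+2\pi ik)=\sum_\alpha\sum_{j<n_\alpha}e^{2\pi i\alpha k}(z+2\pi ik)^j\,y_{\alpha j}(z).$$

By (11), the left side has modulus at most $e^Py(u)$. The matrix of this linear system has entries bounded by $e^P$. Its determinant is, up to factors of modulus at least one, a confluent Vandermonde determinant. The nodes $e^{2\pi i\alpha}$ are at least $n^{-4}$ apart, so the determinant has modulus at least $e^{-P}$. Cramer's rule gives $|y_{\alpha j}(z)|\le e^Py(u)$, and taking Fourier coefficients proves (13).

Next we discard the large exponents. By (11), there is $P_1\le P$ with $y(u\pm L)\le e^{P_1L}y(u)$ for $u\in J$. Expand $p_\nu$ about $u+L$ if $\nu>0$ and about $u-L$ otherwise. Then (13) gives

$$e^{\nu u}\bigl(|p_\nu(u)|+|p_\nu'(u)|\bigr)\le e^PL^ne^{(P_1-|\nu|)L}y(u).$$

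For $P_0$ large enough, the terms with $|\nu|>P_1+2$ contribute at most $e^{-L}y(u)$ to $y(u)$ and to $y'(u)$.

At most $P$ nonzero terms remain. Remove the $L$-neighborhoods of the real parts of the roots of their polynomials. Then $|\tau_\nu'/\tau_\nu-\nu|\le n/L$. Distinct exponents differ by at least $1/(4n^4)$. On each remaining interval, $\log|\tau_\nu/\tau_{\nu'}|$ is thus monotone with slope at least $1/(8n^4)$ in absolute value. For each pair, remove the subinterval on which this function lies in $[-L,L]$.

On every interval that is left, one term exceeds the others by a factor $e^L$. Hence $|y'/y-\nu|\le n/L+Pe^{-L}$, which proves (12). Finally, $y'\ge0$ and $2n/L<1/(2n^2)$ force $\nu\ge0$. □

## 4 Posterior laws

**Proposition 4.1.** *Let $V$ be a volume function of size $n$. The conclusions of Theorem 1.2 hold with $N=P$ for the loss $K(t)=t$ and the prior $\mathrm dV$ on $\mathbb R$.*

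*Proof.* Take $L=P_*/\varepsilon$, where $P_*$ is a sufficiently large power of $n$. The quantities $P$ in the estimates below do not depend on $L$. Write $u=-\log A$.

Take the intervals removed in Proposition 3.5 for all $x\in\mathcal X$, together with the points $\log|x-x'|$ for distinct $x,x'\in\mathcal X$. Remove their $L$-neighborhoods from the $u$-axis, and fix a remaining interval $J$.

Each pair of points of $\mathcal X$ satisfies either $A|x-x'|<e^{-L}$ throughout $J$ or $A|x-x'|>e^L$ throughout $J$. This divides $\mathcal X$ into clusters. Let $b$ range over the largest points of the clusters, and put

$$\Omega_b=\{t:e^{-L/2}\le A(t-b)\le e^{L/2}\},\qquad f_A(t)=Ae^{-At}V(t).$$

Integration by parts gives $\int f_A\,\mathrm dt=\mathcal Z(A)$, and monotonicity of $V$ gives $f_A\le A\mathcal Z(A)$.

*Mass outside the sets $\Omega_b$.* The points with $A|t-b|\le e^{-L/2}$ for some $b$ contribute at most $2ne^{-L/2}\mathcal Z(A)$. Let $t$ be any other point outside $\bigcup_b\Omega_b$, and put $t'=t-e^{L/2}/(2A)$. The segment $[t',t]$ stays at distance at least $e^{-L/2}/(2A)$ from $\mathcal X$. Thus $\int_{t'}^t\mathrm dz/\varrho(z)\le2\log(1+e^L)$, and (11) gives

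$$f_A(t)\le\exp\bigl(PL-\tfrac12e^{L/2}\bigr)f_A(t')\le e^{-L}f_A(t').$$

Integrating, we obtain

$$\int_{\mathbb R\setminus\bigcup_b\Omega_b}f_A\,\mathrm dt\le Pe^{-L/2}\mathcal Z(A).\tag{14}$$

*The law on one set $\Omega_b$.* Discard those $b$ for which $V$ vanishes on $\Omega_b$. For the others, (12) gives an exponent $\nu_b$, constant on $J$, such that

$$V(b+y/A)=V(b+1/A)\,y^{\nu_b}e^{\vartheta(y)},\qquad|\vartheta(y)|\le\frac{2n}L|\log y|\qquad(|\log y|\le L/2).$$

Let $g_\nu$ be the density of $\gamma_{\nu+1}$, and put

$$z_b(A)=\Gamma(\nu_b+1)\,e^{-Ab}\,V(b+1/A).$$

By convexity, $|e^{\vartheta(y)}-1|\le(4n/L)(y^{1/2}+y^{-1/2})$. The moments of $g_{\nu_b}$ of orders between $-1/2$ and $3$ are at most $P$. Therefore

$$\int(1+y^2)\left|\frac{(\mathbf 1_{\Omega_b}f_A)(b+y/A)}{A\,z_b(A)}-g_{\nu_b}(y)\right|\mathrm dy\le\frac PL.\tag{15}$$

Together with (14), this gives $\mathcal Z(A)=(1+O(P/L))\sum_bz_b(A)$.

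*Competition between clusters.* For $b>b'$, (12) gives

$$\frac{\mathrm d}{\mathrm du}\log\frac{z_b}{z_{b'}}\ge A(b-b')-P\ge1.$$

For each pair, remove the interval of length at most $2L$ on which $|\log(z_b/z_{b'})|\le L$. Then shorten every remaining interval by $1$ at each finite end. Over all $J$ this leaves at most $P$ intervals, and the removed set has length at most $PL$.

On each of these intervals there is one $b$ such that $z_{b'}(A')\le e^{-L}z_b(A')$ for all $b'\ne b$ and $A'\in[A/2,2A]$. Hence

$$\mathcal Z(A')=(1+O(P/L))\,z_b(A'),\qquad\int_{\mathbb R\setminus\Omega_b}f_A\,\mathrm dt\le Pe^{-L/2}\mathcal Z(A).\tag{16}$$

Put $y=A(t-b)$ and $A'=(1\mp\frac12)A$. Then

$$\int e^{\pm y/2}f_A\,\mathrm dt=\frac A{A'}e^{(A'-A)b}\mathcal Z(A')\le4\,\frac{V(b+1/A')}{V(b+1/A)}\,z_b(A)\le e^P\mathcal Z(A).$$

By Cauchy–Schwarz and (16), the integral of $(1+y^2)f_A$ outside $\Omega_b$ is at most $e^{P-L/4}\mathcal Z(A)$. So the probability density $\pi_A(y)=f_A(b+y/A)/(A\mathcal Z(A))$ satisfies

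$$\int(1+y^2)\,|\pi_A-g_{\nu_b}|\,\mathrm dy\le P/L.$$

For $h\in\mathcal H$, integration by parts gives

$$\bigl\langle h(A(t-b))\bigr\rangle_A=\int(h-h')\,\pi_A\,\mathrm dy,\qquad\int h\,\mathrm d\gamma_\nu=\int(h-h')\,g_\nu\,\mathrm dy.$$

The second identity includes $\nu=0$. With $\lambda_i=\nu_b$, the error in (4) is at most $2P/L\le\varepsilon$. □

*Proof of Theorem 1.2.* Apply Proposition 4.1 to the functions $V_\eta$ of Proposition 2.1. Choose a sequence $\eta\to0$ along which the number of intervals and the $\lambda_i$ are constant, and the endpoints converge in $[-\infty,\infty]$. Let $J_i$ be the nonempty open limit intervals. They are disjoint, and Fatou's lemma gives (3).

Fix $\log A\in J_i$. For $h\in\mathcal H$ and bounded $b$, the functions $t\mapsto h(A(t-b))e^{-At}$ are uniformly bounded on $[\inf K,\infty)$. Posterior expectations therefore converge by dominated convergence. Taking $h(y)=y$ in (4) shows that the levels $b_i$ stay bounded as $\eta\to0$. Along a further subsequence they converge, and (4) passes to the limit. □

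*Proof of Theorem 1.3.* The function $V=V_\eta$ is continuous, monotone and piecewise analytic, hence absolutely continuous. For the loss $K_\eta$, integration by parts gives

$$\mathcal Z(A)\bigl(\widehat\lambda_b(A)-r\bigr)=A\int e^{-At}\bigl((t-b)V'(t)-rV(t)\bigr)\,\mathrm dt.$$

By Proposition 3.4, $(t-b)V'-rV$ changes sign at most $P$ times on $\mathbb R$. A Laplace transform has no more sign changes than the function transformed [15, Part V, Problem 80]. This bound survives the pointwise limit $\eta\to0$. So for the original loss, $\widehat\lambda_b-r$ has at most $P$ sign changes, for every $r$.

Suppose this analytic function is not identically zero and has $k$ distinct zeros. Between consecutive zeros choose a point where it does not vanish. At least $(k-1)/2$ of these values have the same sign. A small change of $r$ in that direction produces at least $k-1$ sign changes. Hence $k\le P+1$. □

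*Proof of Corollary 1.5.* For $k\ge e^3p$, put $\varphi=\sum_{j<k}(-R)^j/j!$. On $W$,

$$|\varphi e^R-1|\le e^pp^k/k!\le e^{-k}.$$

Apply Theorem 1.2 to the prior $\varphi\,\mathrm dw$ with accuracy $\varepsilon/2$ and constant $N_k=(D^d+kD)^C$. On each phase, the posterior expectation of $1+A^2(K-b_i)^2$ is at most $4N_k^2$. Replacing $\varphi$ by $e^{-R}$ multiplies the posterior density by $1+O(e^{-k})$, so it changes each expectation in (4) by $O(e^{-k}N_k^2)$. This is at most $\varepsilon/2$ when $k$ is a large absolute multiple of $p+d\log D+\log(1/\varepsilon)$. □

## 5 Losses with many phases

The construction iterates a tent map, as in [18], but in logarithmic coordinates. Lifting piecewise linear functions with a large parameter is also the method of [1].

*Proof of Theorem 1.4.* Put $M=s^{k+7}$. For $\tau>1$ define

$$G(x)=x^s\prod_{\substack{0<i<s\\ i\text{ even}}}(1+\tau^{-2i}x^{2s}),\qquad H(x)=\prod_{\substack{0<i<s\\ i\text{ odd}}}(1+\tau^{-2i}x^{2s}),\qquad f=G/H.$$

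Use the $2k+17$ variables $x_0,\dots,x_{k+7},v_1,\dots,v_{k+7},y,z$, and write $v_0=x_0$. Let $\Phi$ be the vector with components

$$\begin{aligned}
&H(x_{j-1})x_j-G(x_{j-1})&&(1\le j\le k),\\
&x_j-x_{j-1}^s&&(k<j\le k+7),\\
&v_j-v_{j-1}^s&&(1\le j\le k+7),\\
&(1+v_{k+7}^2)y-1,\qquad y^2(1+x_{k+7})z.
\end{aligned}$$

If $d>2k+17$, append each unused variable as a further component. Put

$$K=v_{k+7}^8+\delta^{-2}\|\Phi\|^2.$$

This polynomial has degree at most $2s^2+2$. It vanishes where $y=1$ and all other variables are zero.

The set $\{\Phi=0\}$ is a graph over $x=x_0$. On it $v_{k+7}=x^M$ and $x_{k+7}=F(x):=(f^{\circ k}(x))^{s^7}$. The Jacobian of $\Phi$ in the other $d-1$ variables is triangular, and on the graph its determinant is $1/\rho(x)$, where

$$\rho(x)=\frac{1+x^{2M}}{(1+F(x))\prod_{0\le j<k}H(f^{\circ j}(x))}.$$

Let $\delta\to0$, and then let the radius of the ball tend to infinity. Laplace's method gives

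$$\delta^{1-d}\mathcal Z(A)\longrightarrow(\pi/A)^{(d-1)/2}\int_{\mathbb R}e^{-Ax^{8M}}\rho(x)\,\mathrm dx.$$

These are Laplace transforms of positive measures, so their derivatives also converge locally uniformly. Put $X=A^{-1/(8M)}$ and $\sigma(x)=x\rho'(x)/\rho(x)$. Substituting $x=X\xi$ and differentiating, we find that $\widehat\lambda_0(A)$ converges locally uniformly to

$$\frac{d-1}2+\frac{1+\mathbb E\,\sigma(X\xi)}{8M},\tag{17}$$

where $\xi>0$ has density proportional to $e^{-\xi^{8M}}\rho(X\xi)$.

For $x>0$,

$$\frac{xf'(x)}{f(x)}=s+2s\sum_{i=1}^{s-1}(-1)^i\frac{\tau^{-2i}x^{2s}}{1+\tau^{-2i}x^{2s}}\in[-s,s],$$

because the fractions lie in $(0,1)$ and decrease with $i$. Also $0\le xH'/H\le s^2$. The chain rule gives $|xF'/F|\le M$ and

$$\left|\sigma(x)-\frac{2Mx^{2M}}{1+x^{2M}}+\frac{xF'(x)}{1+F(x)}\right|\le2s^{k+1}\le\frac M{32}.\tag{18}$$

Thus $|\sigma|\le4M$, and $\sigma>0$ on $[2,\infty)$. Moreover, $\rho\le1+4^M$ on $[0,2]$, and $\rho(2)$ is bounded below independently of $\tau$. For $X\ge2$, the ratio $\rho(X\xi)/\rho(X)$ is therefore $O(1+\xi^{4M})$, and it is at least $1$ for $\xi\ge1$. Hence $\log\xi$ is tight, uniformly in $\tau$ and $X\ge2$.

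As $\tau\to\infty$, the function $a\mapsto\log_\tau f(\tau^a)$ converges uniformly on $[0,1]$ to

$$T(a)=sa+2s\sum_{i=1}^{s-1}(-1)^i(a-i/s)_+.$$

Its derivative converges locally uniformly away from the breakpoints. The iterate $T^{\circ k}$ maps each interval $(j/s^k,(j+1)/s^k)$ affinely onto $(0,1)$ with slope $(-1)^js^k$. So at $x=\tau^a$, uniformly for $a$ in compact subsets of the $j$th interval,

$$F(x)\to\infty,\qquad xF'(x)/F(x)\to(-1)^jM.$$

Take $X=\tau^a$ with $a$ in the middle half of that interval. By (18) and tightness, (17) differs from

$$\frac{d-1}2+\frac{2-(-1)^j}8$$

by at most $\frac1{256}+\frac1{8M}+o(1)$. This is less than $1/200$ for large $\tau$, since $M\ge256$. As $\log A=-8Ma\log\tau$, the corresponding $s^k$ intervals of $\log A$ have length greater than $L$ for large $\tau$. Fix such a $\tau$, then a large ball, and then a small $\delta$. □
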